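# On strong and total Lagrange duality without lower semicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex inequality systems in separated locally convex spaces in which each constraint is continuous at some feasible point but need not be lower semicontinuous. We determine when the Farkas-Minkowski condition still characterizes strong Lagrange duality for all continuous linear objectives. It does so for all such systems whose feasible set has a given closure $S$ if and only if $S$ has non-empty quasi relative interior. Otherwise we find the least number of constraints in a counterexample. In a separable metrizable space there is no counterexample if and only if no closed convex set has countably infinite dimension. In a Banach space a counterexample needs at least $\aleph_1$ constraints, and this bound is attained in non-separable Hilbert spaces. For countable systems in $\mathbb R^I$ the characterization holds if and only if $\operatorname{card}(I)$ is less than the bounding number $\mathfrak b$. For $I=\omega_1$ its validity is therefore independent of ZFC.

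**Keywords.** Lagrange dual problem, (locally) Farkas-Minkowski condition, quasi relative interior, support set, bounding number

## 1 Introduction

Consider the convex optimization problem

$$(P)\qquad \inf_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in U: g_t(x)\le 0\ \ \forall t\in T\}\ne\emptyset .$$

Here $X$ is a separated locally convex space, $U\subseteq X$ is closed and convex, $T$ is any index set, and $f,g_t:X\to\mathbb R\cup\{+\infty\}$ are proper and convex. The Lagrange dual problem is

$$(D)\qquad \sup_{\lambda}\ \inf_{x\in U}\,[f(x)+(\lambda g)(x)],\qquad (\lambda g)=\sum_{\lambda_t>0}\lambda_tg_t,$$

where $\lambda$ runs over the finitely supported families of non-negative numbers. For lower semicontinuous constraints, strong duality is governed (cf. [5, 8]) by the Farkas-Minkowski condition

$$(FM)\qquad K=\operatorname{epi}(\sigma_U)+\operatorname{cone}\Big(\bigcup_{t\in T}\operatorname{epi}(g_t^*)\Big)\ \text{ is weak}^*\text{ closed.}$$

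Boţ, Grad and Wanka [4] characterized strong and total duality for epi-closed cone constraints. In Remarks 4, 5 and 10 of that paper they extend these characterizations to systems that are neither lower semicontinuous nor epi-closed, assuming instead that

$$(H)\qquad \text{each } g_t \text{ is continuous at some point of }\mathcal A .$$

In this paper we determine how far that extension goes when the point in $(H)$ may depend on $t$. The theorems of [4] on epi-closed constraints are not affected.

For each possible closure $S$ of the feasible set, we find the least number of constraints with which $(H)$ and $(FM)$ can hold while a continuous linear objective has a duality gap. Such systems exist exactly when the quasi relative interior $\operatorname{qri}(S)$ is empty (Theorem 1). When it is non-empty, we identify the additional hypothesis needed for discontinuous objectives (Theorem 2). We then compute the least size of a counterexample in separable metrizable spaces, in products of lines and in Banach spaces (Theorems 3–5).

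The closest earlier works avoid lower semicontinuity in two ways. In [7, 12] the closedness of $K$ is replaced by the identity $K=\operatorname{epi}(\sigma_{\mathcal A})$, which involves the feasible set itself. In [9] one assumes that lower semicontinuous hulls commute with the supremum, which holds if the functions have a *common* point of continuity in the domain of the supremum. Neither approach decides whether $(H)$ and $(FM)$ suffice, and recent Farkas-type results such as [6] keep lower semicontinuity. Theorem 3 also extends the theorem of Borwein and Lewis [2] that non-empty closed convex sets in separable Fréchet spaces have quasi relative interior points: it identifies all separable metrizable spaces with this property.

Section 2 collects notation, a first counterexample and three lemmas. Section 3 treats a prescribed feasible set and Section 4 a prescribed space. Some conclusions follow.

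## 2 Preliminaries

The dual space $X^*$ carries the weak\* topology. We write $\delta_S$ and $\sigma_S$ for the indicator and support functions of a set $S$, and $\operatorname{cone}(S)$ for the convex cone generated by $S\cup\{0\}$. The conjugate of a function $f$ is $f^*$, and its lower semicontinuous hull is $\bar f$. Put $[x,y)=\{(1-s)x+sy:0\le s<1\}$ and $\mathbb N=\{1,2,\dots\}$.

We use the following standard facts (see [15]):

- if $O$ is open and convex, $x\in O$ and $y\in\operatorname{cl}(O)$, then $[x,y)\subseteq O$;
- a proper convex function that is continuous at one point of its domain is continuous on the interior of its domain, and its lower semicontinuous hull is its biconjugate.

A *system* is a pair $(U,(g_t)_{t\in T})$ as in the introduction. *Strong duality* means that the optimal values $v(P)$ and $v(D)$ agree and $(D)$ has a solution. If $(P)$ has a solution too, we speak of *total duality*, following [4]. The locally Farkas-Minkowski condition is

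$$(LFM)\qquad \partial\delta_{\mathcal A}(x)=\partial\delta_U(x)+\operatorname{cone}\Big(\bigcup_{t:\,g_t(x)=0}\partial g_t(x)\Big)\quad\forall x\in\mathcal A .$$

For an open convex set $O\neq\emptyset$ and a convex function $\psi:X\to[0,+\infty]$, define

$$g_{O,\psi}(x)=\begin{cases}0,&x\in O,\\ \psi(x),&x\in\operatorname{cl}(O)\setminus O,\\ +\infty,&x\notin\operatorname{cl}(O).\end{cases}$$

This function is convex. Indeed, consider a segment in $\operatorname{cl}(O)$. If an endpoint lies in $O$, the function vanishes on the open segment. Otherwise it equals $\psi$ at the endpoints and is at most $\psi$ between them. Moreover, $g_{O,\psi}$ is continuous on $O$, and

$$U\subseteq\operatorname{cl}(O)\ \Longrightarrow\ g_{O,\psi}^*\ge\sigma_O\ge\sigma_U. \tag{1}$$

**Example 1.** Let $T$ be uncountable, $X=\ell_2(T)\times\mathbb R$, $U=\{(y,r):y\ge0\}$ and

$$g_t(y,r)=\begin{cases}-1,&y_t>0,\\ |r|-1,&y_t=0,\\ +\infty,&y_t<0.\end{cases}$$

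Every $y\in\ell_2(T)$ has a zero coordinate, so $\mathcal A=\{(y,r):y\ge0,\ |r|\le1\}$. This set is closed, and $\sup_tg_t(0)=-1$, so the strong Slater condition holds. Each $g_t$ is continuous at the feasible point $(e_t,0)$. By (1), $K=\operatorname{epi}(\sigma_U)$, so $(FM)$ holds.

For $f(y,r)=r$ we have $v(P)=-1$. Given $\lambda$, take $y=\sum_{\lambda_t>0}e_t$. The Lagrangian at $(y,r)$ is $r-\sum_t\lambda_t$, whence $v(D)=-\infty$.

The first two lemmas rest on known arguments (cf. [4, 5, 7, 9]). We include them to show where lower semicontinuity matters.

**Lemma 1.** *Assume $(H)$.*

*(a) Strong duality holds for every objective $p\in X^*$ if and only if $K=\operatorname{epi}(\sigma_{\mathcal A})$.*

*(b) Strong duality holds for every $p\in X^*$ attaining its minimum on $\mathcal A$ if and only if $(LFM)$ holds.*

**Proof.** Finitely many of the $g_t$ have a common point of continuity in $\mathcal A$, namely the mean of the points given by $(H)$. Hence the sum rules for conjugates and subdifferentials [15, Theorem 2.8.7] apply to $\delta_U+(\lambda g)$. In particular,

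$$K=\bigcup_\lambda\operatorname{epi}\big((\delta_U+(\lambda g))^*\big). \tag{2}$$

One always has $(\delta_U+(\lambda g))^*\ge\sigma_{\mathcal A}$. Strong duality for $p$ means that equality holds at $-p$ for some $\lambda$. This proves (a).

A point $x\in\mathcal A$ minimizes $p$ if and only if $-p\in\partial\delta_{\mathcal A}(x)$. The inequality $p+(\lambda g)\ge\langle p,x\rangle$ holds on $U$ if and only if $(\lambda g)(x)=0$ and $-p\in\partial(\delta_U+(\lambda g))(x)$. The subdifferential sum rule now gives (b). ∎

**Lemma 2.** *Assume $(H)$. Suppose that $x_0\in\operatorname{cl}(\mathcal A)$ belongs to $\operatorname{int}(\operatorname{dom} g_t)$ whenever $g_t$ is not lower semicontinuous. Then $[x_0,x)\subseteq\mathcal A$ for every $x\in\operatorname{cl}(\mathcal A)$, and $\operatorname{cl}(K)=\operatorname{epi}(\sigma_{\mathcal A})$.*

**Proof.** The set $\mathcal B=\{x\in U:\bar g_t(x)\le0\ \forall t\in T\}$ is closed and convex, and it contains $\operatorname{cl}(\mathcal A)$. Let $x\in\mathcal B$ and $z\in[x_0,x)$, so that $z\in\mathcal B$. If $g_t$ is not lower semicontinuous, then $z\in\operatorname{int}(\operatorname{dom}g_t)$, because $x\in\operatorname{cl}(\operatorname{dom}g_t)$. Thus $g_t(z)=\bar g_t(z)\le0$ for every $t$, and $z\in\mathcal A$. It follows that $\mathcal B=\operatorname{cl}(\mathcal A)$.

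Clearly $\operatorname{cl}(K)\subseteq\operatorname{epi}(\sigma_{\mathcal A})$. If $(p,r)\notin\operatorname{cl}(K)$, separation gives $(x,s)\in X\times\mathbb R$ with

$$\langle p,x\rangle>sr,\qquad \langle u,x\rangle\le s\rho\quad\forall(u,\rho)\in K .$$

Since $(0,1)\in K$, we have $s\ge0$. After adding to $(x,s)$ a small positive multiple of $(a,1)$, where $a\in\mathcal A$, and rescaling, we may assume $s=1$. Then $x\in U$ and $g_t^{**}(x)\le0$ for all $t$. Hence $x\in\mathcal B=\operatorname{cl}(\mathcal A)$ and $\sigma_{\mathcal A}(p)>r$. ∎

Let $S\subseteq X$ be non-empty, closed and convex. We associate with it the following notions.

- The *quasi relative interior* $\operatorname{qri}(S)$ consists of the points $x\in S$ such that every $p\in X^*$ attaining its minimum over $S$ at $x$ is constant on $S$ (cf. [2]). If it is empty, $S$ is called a *support set*.
- An open convex set $O\subseteq X$ is *$S$-dense* if $O\cap S$ is dense in $S$. Equivalently, $O\cap S\ne\emptyset$ and $S\subseteq\operatorname{cl}(O)$.
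- The *convex Baire number* $\operatorname{cb}(S)$ is the least cardinality of a family of $S$-dense open convex sets with no common point in $S$. If there is no such family, we put $\operatorname{cb}(S)=\infty$, a symbol exceeding every cardinal.

Finitely many dense open subsets of $S$ have dense intersection, so $\operatorname{cb}(S)\ge\aleph_0$.

**Lemma 3.** *A point of $S$ belongs to $\operatorname{qri}(S)$ if and only if it belongs to every $S$-dense open convex set. In particular, $\operatorname{cb}(S)=\infty$ if and only if $\operatorname{qri}(S)\ne\emptyset$, and in this case $\operatorname{qri}(S)$ is dense in $S$.*

**Proof.** If $O$ is $S$-dense and $x\in S\setminus O$, there is $p\in X^*$ with $p>\langle p,x\rangle$ on $O$. This functional is not constant on $S$ and is minimized over $S$ at $x$. Conversely, for any functional with these two properties, the half-space $\{p>\langle p,x\rangle\}$ is $S$-dense and misses $x$. Finally, the first assertion shows that $[x_0,x)\subseteq\operatorname{qri}(S)$ whenever $x_0\in\operatorname{qri}(S)$ and $x\in S$. ∎

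## 3 Characterizations for a prescribed feasible set

For a cardinal $\tau$, let $\Sigma(S,\tau)$ be the class of systems that satisfy $(H)$, have $\operatorname{cl}(\mathcal A)=S$, and contain at most $\tau$ constraints that are not lower semicontinuous.

**Theorem 1.** *Let $S\subseteq X$ be non-empty, closed and convex. The following are equivalent:*

*(i) $\tau<\operatorname{cb}(S)$;*

*(ii) $\operatorname{cl}(K)=\operatorname{epi}(\sigma_{\mathcal A})$ for every system in $\Sigma(S,\tau)$;*

*(iii) for every system in $\Sigma(S,\tau)$, condition $(FM)$ is equivalent to strong duality for all $p\in X^*$;*

*(iv) for every system in $\Sigma(S,\tau)$, condition $(FM)$ implies $v(P)=v(D)$ for all $p\in X^*$;*

*(v) for every system in $\Sigma(S,\tau)$, condition $(FM)$ implies $(LFM)$.*

*Moreover, if $\operatorname{cb}(S)\neq\infty$, there is a system with $\mathcal A=S$ and $\operatorname{card}(T)=\operatorname{cb}(S)$ that satisfies $(H)$ and $(FM)$, has all constraints finite on $U$, and has a positive duality gap for some $p\in X^*$ attaining its minimum on $S$.*

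**Proof.** Assume (i) and take a system in $\Sigma(S,\tau)$. Each set $\operatorname{int}(\operatorname{dom}g_t)$ meets $\mathcal A$, and its closure contains $\mathcal A$. It is therefore $S$-dense. By (i) there is a point $x_0$ as in Lemma 2, and (ii) follows. Lemma 1 shows that (ii) implies (iii), and that (iii) implies both (iv) and (v).

It remains to prove the last assertion. The system described there violates (iv) and, by Lemma 1(b), also (v), whenever $\tau\ge\operatorname{cb}(S)$.

Take $S$-dense open convex sets $O_t$, $t\in T$, with no common point in $S$ and with $\operatorname{card}(T)=\operatorname{cb}(S)$. Choose $a\in S$, an index $t_0$ with $a\notin O_{t_0}$, and $b\in S\cap O_{t_0}$. Separating $a$ from $O_{t_0}$ gives $p\in X^*$ with

$$\min_Sp=\langle p,a\rangle<\langle p,b\rangle .$$

Put

$$d=a-b,\qquad U=S+[0,1]d,\qquad V_t=O_t+\mathbb Rd .$$

The set $U$ is closed and convex. Each $V_t$ is open, convex and $U$-dense.

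We claim that the sets $V_t$ have no common point in $U$. They are invariant under translation along $d$, so it suffices to exclude a common point $s\in S$. Suppose that $s$ is one, and put $m=(s+a+b)/3\in S$. Given $t$, choose $r\in\mathbb R$ with $s+rd\in O_t$. For small $\varepsilon>0$, the identity

$$m=\varepsilon(s+rd)+\big(\tfrac13-\varepsilon\big)s+\big(\tfrac13-\varepsilon r\big)a+\big(\tfrac13+\varepsilon r\big)b$$

expresses $m$ as a convex combination of points of $\operatorname{cl}(O_t)$, with positive weight on a point of $O_t$. Thus $m\in O_t$ for every $t$, a contradiction.

Now define

$$\psi(x)=\inf\{r\ge0:x-rd\in S\},\qquad g_t=g_{V_t,\psi},$$

where $\inf\emptyset=+\infty$. The function $\psi$ is convex and is at most $1$ on $U$. It vanishes exactly on $S$, because $S$ is closed. By the claim, $\sup_tg_t=\psi$ on $U$. Hence all constraints are finite on $U$, and $\mathcal A=S$. Condition $(H)$ holds because each $V_t$ meets $S$. By (1), $K=\operatorname{epi}(\sigma_U)$, so $(FM)$ holds.

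For any $\lambda$, the function $(\lambda g)$ is non-negative and vanishes on $U\cap\bigcap_{\lambda_t>0}V_t$, which is dense in $U$. Consequently,

$$v(D)=\inf_Up\le\langle p,a+d\rangle<\langle p,a\rangle=v(P).\qquad∎$$

Combining this with Lemma 3 gives the answer for unrestricted index sets.

**Corollary 1.** *Condition $(FM)$ characterizes strong duality for all continuous linear objectives, for every system satisfying $(H)$ and $\operatorname{cl}(\mathcal A)=S$, if and only if $\operatorname{qri}(S)\ne\emptyset$.*

**Remark 1.** In [4] the Lagrangian is set equal to $+\infty$ outside $\bigcap_t\operatorname{dom}g_t$. This can only increase the dual objective and preserves weak duality, so strong duality in our sense implies it in theirs. In all our counterexamples the constraints are finite on $U$. The two duals then coincide, and by (2) so do $(FM)$ and the condition $(C(0,\mathcal A))$ of [4].

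We turn to lower semicontinuous objectives. In [4, Theorem 2] these are required to be finite at some feasible point and to satisfy

$$(CC)\qquad \operatorname{epi}(f^*)+\operatorname{epi}(\sigma_S)\ \text{ is weak}^*\text{ closed},$$

where $S=\operatorname{cl}(\mathcal A)$. Under $(H)$ one more hypothesis is needed.

**Theorem 2.** *Let $S$ be closed and convex with $\operatorname{qri}(S)\ne\emptyset$. Let $f$ be proper, convex and lower semicontinuous, satisfy $(CC)$, and be finite at two or more points of $S$. The following are equivalent:*

*(i) $\operatorname{dom}f\cap\operatorname{qri}(S)\ne\emptyset$;*

*(ii) for every system satisfying $(H)$, $(FM)$, $\operatorname{cl}(\mathcal A)=S$ and $\mathcal A\cap\operatorname{dom}f\ne\emptyset$, strong duality holds for all objectives $f+p$, $p\in X^*$.*

**Proof.** "(i)⇒(ii)" Take $x_0\in\operatorname{dom}f\cap\operatorname{qri}(S)$. By Lemma 3 it belongs to every $\operatorname{int}(\operatorname{dom}g_t)$. Lemma 2 gives $K=\operatorname{epi}(\sigma_S)$ and $[x_0,x)\subseteq\mathcal A$ for all $x\in S$. By convexity along these segments, $f+p$ has the same infimum $\mu$ over $\mathcal A$ as over $S$.

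If $\mu=-\infty$, weak duality suffices. Otherwise we use the standard formula $\operatorname{epi}((f+\delta_S)^*)=\operatorname{cl}(\operatorname{epi}(f^*)+\operatorname{epi}(\sigma_S))$. Together with $(CC)$, it gives $q\in X^*$ such that

$$f^*(q)+\sigma_S(-p-q)\le-\mu .$$

By Lemma 1(a) there is $\lambda$ with $p+q+(\lambda g)\ge-\sigma_S(-p-q)$ on $U$. Adding $f-q\ge-f^*(q)$, we obtain $f+p+(\lambda g)\ge\mu$ on $U$.

"(ii)⇒(i)" Suppose that (i) fails. Subtracting a continuous affine minorant, we may assume $f\ge0$. Take distinct $a,b\in S\cap\operatorname{dom}f$ and a continuous affine function $\ell$ with $\ell(a)=0$ and $\ell(b)=1$. Let $U=S$, and take as constraints the functions $g_{O,\ell^2}$, where $O$ runs over all $S$-dense open convex sets. By Lemma 3,

$$\mathcal A=\operatorname{qri}(S)\cup\{x\in S:\ell(x)=0\}.$$

Thus $\operatorname{cl}(\mathcal A)=S$, $a\in\mathcal A$, and $(H)$ holds. Condition $(FM)$ follows from (1).

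Put $M=f(b)+1$. Since $\ell$ vanishes on $\mathcal A\cap\operatorname{dom}f$, the objective $f-M\ell$ has the finite optimal value $\mu=\inf_{\mathcal A}f$. Fix $\lambda$ and put $\Lambda=\sum_t\lambda_t$. For $x\in\mathcal A\cap\operatorname{dom}f$ and $0<r<1$, the Lagrangian at $(1-r)x+rb$ is at most

$$(1-r)f(x)+rf(b)-Mr+\Lambda r^2\le f(x)-r+\Lambda r^2 .$$

Taking the infimum over $x$ and choosing $r$ small, we see that the dual objective at $\lambda$ is less than $\mu$. Hence strong duality fails for $f-M\ell$, which differs by a constant from an objective in (ii). ∎

**Example 2.** In $\mathbb R^2$ let $O=\{(y,r):y>0\}$ and $U=\operatorname{cl}(O)$. Take the single constraint $g_{O,\psi}$ with $\psi(y,r)=r^2$, so that $\mathcal A=O\cup\{0\}$. Conditions $(H)$, $(FM)$ and $(LFM)$ hold. The polyhedral objective $f(y,r)=r+\delta_{\{0\}}(y)$ satisfies $(CC)$ and attains its minimum $0$ on $\mathcal A$. The dual objective is $-1/(4\lambda)$ for $\lambda>0$ and $-\infty$ for $\lambda=0$, so $(D)$ has no solution.

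**Remark 2.** The hypothesis of [4, Remark 4] can also be read as asking for a common point of continuity. Under that reading, the characterization for linear objectives follows from Lemmas 1 and 2. Example 2 shows that the extension to all objectives satisfying $(CC)$ fails under either reading.

## 4 Characterizations for a prescribed space

Define

$$\kappa(X)=\min\{\operatorname{cb}(S):S\subseteq X\text{ non-empty, closed and convex}\}.$$

By Theorem 1, $\kappa(X)$ is the least number of constraints of a system in $X$ that satisfies $(H)$ and $(FM)$ but violates strong duality for some continuous linear objective. The value $\infty$ means that there is no such system.

Let $\mathfrak c=2^{\aleph_0}$. A family in $\mathbb N^{\mathbb N}$ is *unbounded* if no single sequence eventually dominates each of its members. The bounding number $\mathfrak b$ is the least cardinality of an unbounded family. One has $\aleph_1\le\mathfrak b\le\mathfrak c$. If ZFC is consistent, it remains so after adding either $\mathfrak b=\aleph_1$ or $\mathfrak b>\aleph_1$ (see [1]).

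**Theorem 3.** *Suppose that the topology of $X$ is generated by fewer than $\mathfrak b$ seminorms, as happens when $X$ is metrizable. The following are equivalent:*

*(i) $\kappa(X)>\aleph_0$;*

*(ii) no closed convex subset of $X$ has a linear span of algebraic dimension $\aleph_0$;*

*(iii) for every sequence $(x_n)$ in $X$ there are $t_n>0$ with $\sum_nt_n=1$ such that $\sum_nt_nx_n$ converges in $X$;*

*(iv) every non-empty separable closed convex subset of $X$ has non-empty quasi relative interior.*

*If $X$ is separable and metrizable, these conditions are also equivalent to $\kappa(X)=\infty$.*

**Proof.** "(i)⇒(ii)" Suppose that $S_0$ is closed and convex, with span of dimension $\aleph_0$. After a translation, $0\in S_0$. Choose a Hamel basis $(b_n)$ of the span inside $S_0$. Choose $p_n\in X^*$ with $\langle p_n,b_n\rangle=1$ and $\langle p_n,b_k\rangle=0$ for $k<n$.

Put $y_1=b_1$ and $y_n=(1-\theta_n)y_{n-1}+\theta_nb_n$. Choosing the numbers $\theta_n\in(0,1)$ successively small enough, we obtain

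$$\langle p_k,y_n\rangle>0\quad(k\le n),\qquad\langle p_k,y_n\rangle=0\quad(k>n).$$

The closed convex set $S=\{x\in S_0:\langle p_k,x\rangle\ge0\ \forall k\}$ contains every $y_n$. Hence the half-spaces $\{p_k>0\}$ are $S$-dense. Every $x\in S$ is a finite linear combination of the $b_n$, so $\langle p_k,x\rangle=0$ for large $k$. Thus $\operatorname{cb}(S)=\aleph_0$.

"(ii)⇒(iii)" Let $(x_n)$ be given. By the definition of $\mathfrak b$, there is $h\in\mathbb N^{\mathbb N}$ that eventually dominates $(\nu(x_n))_n$ for each generating seminorm $\nu$. With $\varepsilon_n=2^{-n}/h(n)$ we have

$$\sum_n\varepsilon_n\le1,\qquad\sum_n\varepsilon_n\nu(x_n)<+\infty\quad\text{for every such }\nu. \tag{3}$$

Hence $R(s)=\sum_ns_n\varepsilon_nx_n$ defines a continuous affine map from $[0,1]^{\mathbb N}$ into the completion $\widehat X$. Let $\Delta\subseteq[0,1]^{\mathbb N}$ be the compact convex set of non-increasing sequences. Then $S_0=R(\Delta)\cap X$ is closed and convex in $X$.

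Suppose that (iii) fails for $(x_n)$. Then $R(s)\notin X$ whenever all $s_n$ are positive, since otherwise we could normalize the weights $s_n\varepsilon_n$. Every other member of $\Delta$ is eventually zero. Thus $S_0$ lies in $E=\operatorname{span}\{x_n:n\in\mathbb N\}$. It contains all the sums $\sum_{k\le n}\varepsilon_kx_k$, so it spans $E$.

If $E$ were finite dimensional, it would be closed in $\widehat X$ and would contain $R(1,1,\dots)$. Therefore $\dim E=\aleph_0$, contrary to (ii).

"(iii)⇒(iv)" This is the classical argument (cf. [2, 13]). Apply (iii) to a dense sequence in a closed convex set $S$. The sum $x$ belongs to $S$, as the limit of the normalized partial sums. If $p$ is minimized over $S$ at $x$, then $\langle p,x_n\rangle=\langle p,x\rangle$ for every $n$. Thus $p$ is constant on $S$.

"(iv)⇒(i)" Let $O_n$, $n\in\mathbb N$, be $S$-dense, and choose $x_n\in S\cap O_n$. The closed convex hull $S'$ of these points is separable, and each $O_n$ is $S'$-dense. By Lemma 3, any point of $\operatorname{qri}(S')$ lies in $S\cap\bigcap_nO_n$.

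Finally, all subsets of a separable metrizable space are separable. In such a space, (iv) says that $\kappa(X)=\infty$. ∎

Completeness can thus be weakened considerably.

**Corollary 2.** *If the topology of $X$ is generated by fewer than $\mathfrak b$ seminorms and $X$ has algebraic codimension less than $\mathfrak c$ in its completion, then $\kappa(X)\ge\aleph_1$. If $X$ is a subspace of algebraic codimension less than $\mathfrak c$ in a separable Fréchet space, then $\kappa(X)=\infty$.*

**Proof.** We verify Theorem 3(iii). Given $(x_n)$, choose $\varepsilon_n$ as in (3) and put $z_\theta=\sum_n\theta^n\varepsilon_nx_n\in\widehat X$ for $0<\theta<1$. This family has $\mathfrak c$ indices, so it is linearly dependent modulo $X$. Hence there are $\theta_1>\dots>\theta_m$ and scalars $c_1=1,c_2,\dots,c_m$ such that

$$\sum_ns_n\varepsilon_nx_n\in X,\qquad\text{where } s_n=\sum_{j=1}^mc_j\theta_j^n .$$

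The sequence $(s_n)$ is bounded and eventually positive. Replacing its finitely many non-positive terms by $1$ changes the sum by an element of $X$. Normalizing the weights gives (iii), and both assertions follow from Theorem 3. ∎

**Remark 3.** The bound $\mathfrak c$ is optimal. The polynomials have codimension $\mathfrak c$ in $L_2[0,1]$ and violate Theorem 3(ii). On the other hand, $C[0,1]$ with the $L_2$ norm satisfies Theorem 3(iii), since the series can be made uniformly convergent. These two inner product spaces have the same completion, but their values of $\kappa$ are $\aleph_0$ and $\infty$.

The bound $\mathfrak b$ in Corollary 2 is optimal too.

**Theorem 4.** *For $\mathbb R^I$ with the product topology,*

$$\kappa(\mathbb R^I)=\begin{cases}\infty,&\operatorname{card}(I)\le\aleph_0,\\ \aleph_1,&\aleph_1\le\operatorname{card}(I)<\mathfrak b,\\ \aleph_0,&\operatorname{card}(I)\ge\mathfrak b.\end{cases}$$

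**Proof.** The space is complete, so Corollary 2 gives the first case and the lower bound in the second. For the upper bound, take $J\subseteq I$ of cardinality $\aleph_1$ and the closed convex set

$$S=\Big\{x:x_j\ge0\ \forall j\in J,\ \ \sum_{j\in J}x_j\le1\Big\}.$$

The half-spaces $\{x_j>0\}$, $j\in J$, are $S$-dense, and each point of $S$ lies in only countably many of them.

Now let $\operatorname{card}(I)\ge\mathfrak b$. Take an unbounded family $\mathcal H\subseteq\mathbb N^{\mathbb N}$ of cardinality $\mathfrak b$. Enlarging it without changing its cardinality, we may assume that $h\in\mathcal H$ implies $h'\in\mathcal H$, where $h'(n)=nh(n)$. Regard $\mathbb N$ and $\mathcal H$ as disjoint subsets of $I$. Consider the convex cone

$$S=\Big\{x\in\mathbb R^I:x_n\ge0\ \forall n\in\mathbb N,\quad x_h=\sum_{n=1}^\infty h(n)x_n\ \forall h\in\mathcal H\Big\}.$$

It is closed, because it is the solution set of the inequalities

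$$x_n\ge0,\qquad 0\le x_h-\sum_{k=1}^Nh(k)x_k\le\frac{x_{h'}}N\qquad(n,N\in\mathbb N,\ h\in\mathcal H).$$

Indeed, points of $S$ satisfy these inequalities since $h(k)\le h'(k)/N$ for $k>N$. The converse follows by letting $N\to\infty$.

For each $n$, the set $S$ contains a point with $x_n=1$, with $x_k=0$ for all other $k\in\mathbb N$, and with $x_h=h(n)$. Hence the half-spaces $\{x_n>0\}$, $n\in\mathbb N$, are $S$-dense. Suppose that $x\in S$ belongs to all of them. For each $h\in\mathcal H$, convergence of the series gives $h(n)\le1/x_n$ for large $n$. This contradicts the unboundedness of $\mathcal H$. Thus $\operatorname{cb}(S)=\aleph_0$. ∎

**Corollary 3.** *The following statement is equivalent to $\mathfrak b>\aleph_1$: for every system in $\mathbb R^{\omega_1}$ with $T=\mathbb N$ that satisfies $(H)$, condition $(FM)$ characterizes strong duality for all continuous linear objectives. If ZFC is consistent, this statement is therefore independent of ZFC.*

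We finish with Banach spaces. The recursion in the next proof is the one by which Borwein and Vanderwerff [3] relate support sets to semi-biorthogonal systems.

**Theorem 5.** *If $X$ is metrizable, then $\kappa(X)\in\{\aleph_0,\aleph_1,\infty\}$. If $X$ is a Banach space, then $\kappa(X)=\aleph_1$ when $X$ contains a support set, and $\kappa(X)=\infty$ otherwise. The first alternative holds whenever the Banach space has an uncountable biorthogonal system.*

**Proof.** Let $X$ be metrizable with $\aleph_0<\kappa(X)<\infty$, and take a support set $S$ and a point $x_0\in S$. We construct points $x_\alpha\in S$ and continuous affine functions $\ell_\alpha\ge0$ on $S$, for $0<\alpha<\omega_1$, such that

$$\ell_\alpha(x_\alpha)>0,\qquad\ell_\alpha(x_\beta)=0\quad(\beta<\alpha). \tag{4}$$

At stage $\alpha$, list the earlier points as a sequence, with repetitions if necessary. Theorem 3(iii) gives a sum $y\in S$ of these points with positive weights adding up to $1$. Since $y\notin\operatorname{qri}(S)$, some continuous affine $\ell_\alpha\ge0$ on $S$ vanishes at $y$ and is positive at a point $x_\alpha\in S$. It then vanishes at all earlier points, so (4) holds.

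Let $S'$ be the closed convex hull of all the $x_\alpha$. The sets $\{\ell_\alpha>0\}$ are $S'$-dense. By metrizability, each point of $S'$ lies in the closed convex hull of countably many $x_\beta$, so it is a zero of some $\ell_\alpha$. Hence $\operatorname{cb}(S')\le\aleph_1$, which proves the first assertion.

The second follows from the first, Corollary 2 and Lemma 3. For the third, a biorthogonal system $(x_\alpha,\ell_\alpha)_{\alpha<\omega_1}$ satisfies (4), and its functionals are non-negative on the closed convex hull of its vectors. The argument for $S'$ applies again. ∎

**Remark 4.** In particular, $\kappa(X)=\aleph_1$ for non-separable Hilbert spaces, and for $L_\infty[0,1]$, which contains a support set by [11]. Rolewicz [13] asked whether every non-separable Banach space contains one. Todorcevic [14] proved that, under Martin's Maximum, every such space has an uncountable biorthogonal system. Under this axiom, a Banach space therefore has $\kappa(X)=\infty$ if and only if it is separable. Koszmider [10] proved it consistent with ZFC that some non-separable Banach space contains no support set. Such a space has $\kappa(X)=\infty$.

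**Remark 5.** The same bounds relax the common continuity hypothesis of [9]. Let $F=\sup_tf_t$, where there are fewer than $\kappa(X)$ proper convex functions $f_t$, each continuous at some point of $\operatorname{dom}F$. Fix $a\in\operatorname{dom}F$ and put $S=\operatorname{cl}\{F\le F(a)+1\}$. Moving slightly from $a$ towards the continuity point of $f_t$ shows that $\operatorname{int}(\operatorname{dom}f_t)$ is $S$-dense. Some $x\in S$ belongs to all these interiors, and continuity gives $F(x)\le F(a)+1$. Thus a common point of continuity in $\operatorname{dom}F$ exists automatically. This applies to arbitrary families in separable Fréchet spaces and to countable families in all Fréchet spaces.

## 5 Conclusions

For continuous linear objectives, continuity of each constraint at a feasible point replaces lower semicontinuity, in all systems with $\operatorname{cl}(\mathcal A)=S$, exactly when $\operatorname{qri}(S)\ne\emptyset$. Otherwise the smallest counterexample has $\operatorname{cb}(S)$ constraints, and it violates both total duality and the absence of a duality gap. Every counterexample requires at least $\aleph_1$ constraints, or at least $\mathfrak b$ generating seminorms, or codimension at least $\mathfrak c$ in the completion. None of these three bounds can be raised.
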